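# Branching Bubble - The exact approximation threshold for Minimal Enclosing Ball in p streaming passes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the minimal enclosing ball of $n$ points in $\mathbb R^d$ can be approximated by reading the points $p$ times, in a fixed worst-case order, with little memory. The threshold was previously known for one pass.

For every fixed $p$ it is a constant $\alpha_p$, given by explicit convex programs. A deterministic algorithm achieves ratio $\alpha_p+\epsilon$ with $2^{O(\epsilon^{-2}\log(1/\epsilon))}d$ words of memory. For any fixed ratio below $\alpha_p$, every randomized $p$-pass algorithm that reports the radius needs $\Omega(n^{1/p})$ bits, already in dimension $O(\log n)$.

We prove that $\alpha_p=1+(\pi^2/96+o(1))/p^2$. The best possible error with three passes lies between 1% and 1.9%.

## 1. Introduction

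The Minimal Enclosing Ball (MEB) problem asks for the smallest ball containing points $q_1,\dots,q_n\in\mathbb R^d$. We write $r_*$ for its radius. A $\gamma$-approximation is a centre and a radius at most $\gamma r_*$ whose ball contains all the points.

For large data sets, a natural measure of cost is the number of walks through the data. Ritter's method [2] makes three. Tian's Bouncing Bubble algorithm [1] also makes three, and in most of the reported experiments it lowers the error from about 15% to 1-2%. This raises the question of what three walks, or $p$ walks, can guarantee on every input.

We answer this question for every $p$. The points arrive in the same worst-case order in each pass. The answer is the following geometric constant.

**Definition: chains and lenses.** A *chain* is a sequence $z_1,\dots,z_L$ in a Euclidean space with $\|z_L\|\le1$ whose steps $e_1=z_1$, $e_j=z_j-z_{j-1}$ are pairwise orthogonal. Zero steps are allowed. Let
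$$B(z)=\{a:\|a\|^2\le2\langle a,z\rangle\}$$
be the ball with centre $z$ that passes through the origin. A chain of length $L=pm$ has $m$ *lenses*
$$\Lambda_i=B(z_i)\cap B(z_{i+m})\cap\dots\cap B(z_{i+(p-1)m}),\qquad 1\le i\le m.$$
Writing $\operatorname{rad}$ for the radius of the MEB of a set, put
$$\alpha_p=\sup\ \operatorname{rad}(\Lambda_1\cup\dots\cup\Lambda_m).$$
The supremum is over all $m$ and all chains of length $pm$, in all dimensions.

**Theorem 1.** For every $p\ge1$ and $0<\epsilon\le1/2$, a deterministic $p$-pass algorithm computes an $(\alpha_p+\epsilon)$-approximation. It uses $2^{O(\epsilon^{-2}\log(1/\epsilon))}d$ words on a real RAM.

**Theorem 2.** Fix $p\ge1$ and $1\le\gamma<\alpha_p$. Suppose a randomized $p$-pass algorithm outputs a number in $[r_*,\gamma r_*]$ with probability at least $2/3$ on every stream of $n$ points. Then it uses $\Omega_{p,\gamma}(n^{1/p})$ bits of memory. This holds for $d=O_{p,\gamma}(\log n)$ and coordinates of $O_{p,\gamma}(\log d)$ bits.

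**Theorem 3.** The thresholds satisfy
$$\alpha_1=2/\sqrt e,\qquad 1.026<\alpha_2<1.044,\qquad 1.010<\alpha_3<1.019,$$
$$\alpha_p^2\le1+\frac1{4(p-1)^2}\quad(p\ge2),\qquad \alpha_p=1+\frac{\pi^2/96+o(1)}{p^2}\quad(p\to\infty).$$

The value of $\alpha_1$ is due to Giliberti, Hajiaghayi and Monemizadeh [6]. Lemma 2 below determines every $\alpha_p$ to any desired precision.

The theorems also give the number of passes for a $(1+\epsilon)$-approximation, including its leading constant. As $\epsilon\to0$, this number is
$$\Big(\frac{\pi}{\sqrt{96}}+o(1)\Big)\frac1{\sqrt\epsilon}\approx\frac{0.32}{\sqrt\epsilon}.$$
That many passes suffice with $O_\epsilon(d)$ words. Any smaller leading constant forces $n^{\Omega_\epsilon(1)}$ bits, where $\epsilon$ is small and fixed and $n\to\infty$.

Section 2 reviews earlier work. Section 3 gives the convex programs for $\alpha_p$. Sections 4, 5 and 6 prove Theorems 1, 2 and 3, and Section 7 concludes.

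## 2. Related Works

### Bouncing Bubble

Tian [1] calls a ball with centre $C$ and radius $r$ a *bubble* if $\|C-C_*\|^2+r^2\le r_*^2$, where $C_*$ is the optimal centre. His algorithm keeps one bubble. When it meets an outside point, it moves towards that point and grows.

Our algorithm changes this bounce in two ways. Each move is perpendicular to all earlier moves, and every step length on a grid is tried. Along one of the resulting branches, the bubble inequality for the stored points stays nearly tight.

### One pass

Zarrabi-Zadeh and Chan [3] obtained ratio $3/2$ with a single ball. Agarwal and Sharathkumar [4] stored a sequence of growing balls and proved a lower bound of $(1+\sqrt2)/2$. Chan and Pathak [5] showed that the algorithm of [4] achieves $1.22$.

The closest work to ours is [6], which closed this gap at $2/\sqrt e\approx1.213$. The extremal configurations there are chains with orthogonal steps, and the lower bound places them along the paths of a tree. We use both ideas.

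Two new difficulties arise with several passes.

- The analysis in [6] needs only upper bounds on the distances between centres. The intersection of several balls is small when their centres are far apart, so we must produce chains whose steps are exactly orthogonal.
- A hard input must hide a point's role again in every pass, although the stream does not change. We achieve this with the number-on-the-forehead lower bound of Viola and Wigderson [11].

### Several passes

Bădoiu and Clarkson [7] obtain a $(1+\epsilon)$-approximation in $O(1/\epsilon)$ passes. Accelerated gradient methods take $O(\sqrt{\log n/\epsilon})$ iterations [8]. The method of Carmon et al. [9] evaluates all the points $\epsilon^{-1/3}\operatorname{polylog}(n/\epsilon)$ times. This is consistent with Theorem 2, in which $\epsilon$ is fixed and $n$ grows.

Çekirge, Gay and Woodruff [10] use $O(d^2\log(1/\epsilon))$ passes, and prove a lower bound for one pass. We know of no earlier multi-pass memory lower bound for a constant-factor approximation of the MEB.

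Our bound on the number of bounces is a progress argument of the kind used for core-sets [12].

## 3. Preliminary

For a random point $a$, write $\operatorname{Var}(a)=\mathbb E\|a\|^2-\|\mathbb Ea\|^2$. If $a'$ is an independent copy, this equals $\frac12\mathbb E\|a-a'\|^2$. The first lemma is standard.

**Lemma 1.** For a compact set $X\subset\mathbb R^d$, $\operatorname{rad}(X)^2$ is the largest variance of a random point of $X$. It is attained by a distribution with finite support.

Proof:

For every $y$ we have $\mathbb E\|a-y\|^2=\operatorname{Var}(a)+\|\mathbb Ea-y\|^2$, so $\operatorname{Var}(a)\le\operatorname{rad}(X)^2$. The centre of the MEB is a convex combination of finitely many points of $X$ on its boundary. These weights give equality. ∎

Let $V(p,m)$ be the value of the following convex program. The indices range over $1\le i\le m$, $1\le j\le pm$ and $0\le t<p$. We write $\bar y_j=\frac1m\sum_iy_{ij}$, and $y^2/0$ means $0$ if $y=0$ and $+\infty$ otherwise.
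$$\text{maximize}\quad\frac1m\sum_ib_i-\sum_j\frac{\bar y_j^2}{\mu_j}$$
$$\text{subject to}\quad\mu_j\ge0,\qquad\sum_j\mu_j\le1,\qquad\sum_j\frac{y_{ij}^2}{\mu_j}\le b_i\le2\sum_{j\le i+tm}y_{ij}.$$

Call a map $z$ from $[0,p)$ to a Hilbert space a *continuous chain* if its values at any finite nondecreasing sequence of times form a chain.

**Lemma 2.** For $m\ge2$,
$$V(p,m)\le\alpha_p^2\le\frac m{m-1}V(p,m).$$
Moreover, let $z$ be a continuous chain. Let $(\tau,a)$ be a random pair with $\tau\in[0,1)$ and $a\in B(z(t+\tau))$ for $t=0,\dots,p-1$. Then $\operatorname{Var}(a)\le\alpha_p^2$.

Proof:

Given a feasible solution, take orthogonal steps with $\|e_j\|^2=\mu_j$ and a unit vector $u$ orthogonal to all of them. Omitting terms with $\mu_j=0$, the two points
$$\sum_j\frac{y_{ij}}{\mu_j}e_j\ \pm\ \Big(b_i-\sum_j\frac{y_{ij}^2}{\mu_j}\Big)^{1/2}u$$
have squared norm $b_i$ and lie in $\Lambda_i$. The variance of the uniform distribution on these $2m$ points is the objective value. Hence $V(p,m)\le\alpha_p^2$.

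Now take $(\tau,a)$ as in the statement and draw $m$ independent copies. The expected variance of their empirical distribution is $(1-1/m)\operatorname{Var}(a)$. Fix an outcome with at least this variance, ordered so that $\tau_1\le\dots\le\tau_m$.

The points $z_{i+tm}=z(t+\tau_i)$ form a chain, and $a_i\in\Lambda_i$. Set
$$\mu_j=\|e_j\|^2,\qquad y_{ij}=\langle a_i,e_j\rangle,\qquad b_i=\|a_i\|^2.$$
By Bessel's inequality, this solution is feasible and its objective value is at least the empirical variance. Thus $\operatorname{Var}(a)\le\frac m{m-1}V(p,m)$. Letting $m\to\infty$ gives the last assertion.

Finally, a chain of length $pm'$ defines a continuous chain that equals $z_{i+tm'}$ on $[t+\frac{i-1}{m'},t+\frac i{m'})$. A finitely supported random point in the union of its lenses then gives a pair $(\tau,a)$ as above. Lemma 1 yields the upper bound on $\alpha_p^2$. ∎

## 4. Branching Bubble algorithm

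Translate the input so that $q_1=0$, and let $D=\max_i\|q_i\|$. The case $D=0$ is trivial. Assume for now that a number $R\in[D,2D)$ is known, and scale so that $R=1$. Then $\|q_i\|\le1$ and $1/4<r_*\le1$.

Fix $0<\delta\le1/8$, and put
$$K=\lceil4/\delta^2\rceil,\qquad\eta=\frac{\delta}{2\sqrt K}.$$
A *node* is a triple $(\sigma,F,x)$, where $\sigma>0$, $F$ is an orthonormal set and $x\in\operatorname{span}F$. Its ball is
$$\{a:\|a\|^2-2\langle a,x\rangle\le\sigma\},$$
with centre $x$ and squared radius $\sigma+\|x\|^2$.

**Algorithm 1. Branching Bubble**

```
Procedure BranchingBubble(stream, p, δ)
begin
  for each σ in {2δ, 3δ, ...} with σ ≤ 1+3δ
    create an active root (σ, ∅, 0);
  for pass := 1 to p
    for each point q of the stream
      for each active node (σ, F, x) whose ball misses q
        deactivate it, and record q and the current time in it;
        if |F| < K and q is not in span F
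          f := the normalized component of q orthogonal to F;
          for each s in {0, η, 2η, ...} with s ≤ 1
            create a child (σ, F ∪ {f}, x + s f),
              active from the next point read;
  (c, r) := the MEB of the origin and all recorded points;
  select the branch determined by c and r, as described below;
  output a nearly minimal ball around the sets (2) below;
end;
```

The branch is selected after the last pass. Put $\sigma_0=r^2-\|c\|^2$. Since the origin is enclosed, $\|c\|\le r\le r_*\le1$, and so $\sigma_0\in[0,1]$.

Start at the root with $\sigma\in[\sigma_0+2\delta,\sigma_0+3\delta)$. At a deactivated node with new direction $f$, pass to the child with
$$s=\eta\lfloor\langle c,f\rangle/\eta\rfloor.$$

**Lemma 3.** The selected branch is well defined. It has depth less than $K$ and ends at a node that is still active. Every centre $x$ on it satisfies $\|x\|\le\|c\|$. After each point is processed, the node of the branch that is then active contains that point.

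Proof:

We show by induction that each node $(\sigma,F,x)$ of the branch satisfies $\langle c,f\rangle>\delta/2$ for all $f\in F$. Since $\|c\|\le1$, this implies $|F|<K$.

Consider a node with this property, and let $P$ be the orthogonal projection onto $\operatorname{span}F$. The coordinates of $x$ are those of $Pc$, rounded down by less than $\eta$. Hence $\|x\|\le\|c\|$ and $\|x-Pc\|\le\eta\sqrt K=\delta/2$.

Every recorded point $q$ lies in the ball $(c,r)$, which means $\|q\|^2-2\langle q,c\rangle\le\sigma_0$. As $\|q\|\le1$, it follows that
$$\|q\|^2-2\langle q,x\rangle\le\sigma_0+\delta+2\langle q,c-Pc\rangle.\tag{1}$$

Suppose $q$ deactivates the node. The left side of (1) then exceeds $\sigma\ge\sigma_0+2\delta$. Thus
$$\delta/2<\langle q,c-Pc\rangle=\langle q-Pq,c\rangle.$$
In particular $q\notin\operatorname{span}F$. Since $\|q-Pq\|\le1$, the new direction satisfies $\delta/2<\langle c,f\rangle\le1$. The required child therefore exists and has the inductive property.

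Apply (1) to this child and the same point $q$. The last term now vanishes, because $q$ lies in the enlarged span. So the child contains $q$. A point that does not deactivate the current node is contained in it by definition. ∎

For $1\le j\le pn$, let $x_j$ be the centre of the selected node that is active after the $j$-th read. Point $q_i$ is read at times $i,i+n,\dots,i+(p-1)n$. By Lemma 3 it belongs to
$$X_i=\{a\in\mathbb R^d:\ \|a\|^2-2\langle a,x_{i+tn}\rangle\le\sigma\ \text{ for }0\le t<p\}.\tag{2}$$

**Lemma 4.** $\operatorname{rad}(X_1\cup\dots\cup X_n)\le\alpha_p\sqrt{r_*^2+3\delta}$.

Proof:

Work in $\mathbb R^{d+1}$. Put $z_j=(x_j,\sqrt\sigma)$ and $\hat a=(a,\sqrt\sigma)$. The steps of $z_1,\dots,z_{pn}$ are pairwise orthogonal, because the centre always moves in a new direction. Also
$$\|\hat a\|^2-2\langle\hat a,z_j\rangle=\|a\|^2-2\langle a,x_j\rangle-\sigma.$$
So the isometry $a\mapsto\hat a$ maps $X_i$ into $\bigcap_tB(z_{i+tn})$.

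After division by $\|z_{pn}\|$, these intersections are the lenses of a chain with $m=n$. The radius of their union is therefore at most $\alpha_p\|z_{pn}\|$. Finally,
$$\|z_{pn}\|^2=\sigma+\|x_{pn}\|^2\le\sigma_0+3\delta+\|c\|^2=r^2+3\delta\le r_*^2+3\delta.\qquad∎$$

### Proof of Theorem 1

The selected centre changes fewer than $K$ times, at recorded moments. Hence there are at most $K$ distinct sets $X_i$, and they can be listed without reading the input again.

Each is an intersection of at most $K$ distinct balls, all centred in one subspace $W$ of dimension less than $K$. Their union is invariant under the orthogonal maps that fix $W$ pointwise. Finding its MEB is thus a problem in at most $K$ dimensions. We solve it to additive accuracy $\delta$ and round the radius up.

The output contains every input point. Since $r_*>1/4$ and $\alpha_p\le2$, its radius is at most
$$\alpha_p\sqrt{r_*^2+3\delta}+\delta\le(\alpha_p+52\delta)\,r_*.$$
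Take $\delta=\epsilon/52$.

It remains to remove the assumption that $R$ is known. We run one copy of the algorithm for each power of two $R$.

As long as every point read satisfies $\|q\|^2\le2\delta R^2$, no root of that copy is deactivated. So the copy need not be created until this first fails. It is discarded when a point with $\|q\|>R$ appears. Only $O(\log(1/\delta))$ copies exist at any time. The copy with $R\in[D,2D)$ is created and never discarded, and we use its output.

Each copy has at most $O(K/\delta)(1+1/\eta)^K=2^{O(\delta^{-2}\log(1/\delta))}$ nodes. A node stores $O(1)$ vectors, a time and a pointer to its parent. This gives the memory bound. ∎

### Time and space complexity

For fixed $\epsilon$, the running time is $O(pnd)$.

The state between two reads can be recomputed from the first point, the recorded points, their times and the grid indices. For fixed $p$ and $\epsilon$ and $b$-bit coordinates, it therefore takes $O(db+\log n)$ bits. So Theorems 1 and 2 also match when memory is counted in bits.

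## 5. Lower bound

We use the *tree pointer jumping* problem. Take a complete $N$-ary tree of depth $L$. For $1\le j\le L$, *layer $j$* of the input assigns to every node of depth $j-1$ a pointer to one of its children. Layer $L+1$ assigns a bit to every leaf. Following the pointers from the root leads to a leaf $v_*$, and the task is to output its bit.

There are $L+1$ players. Player $j$ sees the entire input except layer $j$. They speak once each, in the order $1,\dots,L+1$, and the last player announces the answer.

**Lemma 5 (Viola and Wigderson [11]).** For fixed $L$, every randomized protocol for this problem with error at most $1/3$ communicates $\Omega(N)$ bits.

Fix $\gamma<\gamma'<\alpha_p$. By the definition of $\alpha_p$ and Lemma 1, there are a chain of length $L=pm$ and finite sets $A_i\subset\Lambda_i$ with
$$\operatorname{rad}(A_1\cup\dots\cup A_m)>\gamma'.$$
These objects depend only on $p$ and $\gamma$.

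### The stream

Give every inner node $w$ of the tree its own unit vector $g_w$. These vectors are orthogonal to each other and to the space containing the chain.

Let $v$ be a leaf, with path $v_0,v_1,\dots,v_L=v$ from the root. Define a linear isometry $U_v$ as follows. It sends $e_j/\|e_j\|$ to $g_{v_{j-1}}$ for each nonzero step $e_j$, and it fixes the orthogonal complement of the steps.

Call a leaf an *$i$-candidate* if its path follows the input pointers in every layer $j\not\equiv i\pmod m$. In the other $p$ layers, the path may choose any child. There are exactly $N^p$ such leaves, and $v_*$ is one of them.

The stream consists of $m$ blocks. Block $i$ goes through the $i$-candidates $v$ in a fixed order.

- If the bit of $v$ is 1, it lists the points of $U_vA_i$.
- If the bit of $v$ is 0, it lists $|A_i|$ copies of the origin.

The stream has $N^p\sum_i|A_i|$ points.

**Lemma 6.** If the bit of $v_*$ is 1, then $r_*>\gamma'$. If it is 0, then $r_*\le1$.

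Proof:

In the first case the stream contains $U_{v_*}(A_1\cup\dots\cup A_m)$.

In the second case, take the centre $c=U_{v_*}z_L$. The origin is within distance 1 of $c$. Every other point has the form $U_va$, where $a\in A_i$ and $v\ne v_*$ is an $i$-candidate.

Let $j$ be the first layer at which the paths to $v$ and $v_*$ separate. Both paths follow the pointers in layers not congruent to $i$, so $j\equiv i\pmod m$. They share the nodes of depth $0,\dots,j-1$ and no others. Therefore
$$\langle U_va,c\rangle=\sum_{k\le j}\langle a,e_k\rangle=\langle a,z_j\rangle.$$
Since $a\in\Lambda_i\subset B(z_j)$,
$$\|U_va-c\|^2=\|a\|^2-2\langle a,z_j\rangle+\|z_L\|^2\le1.\qquad∎$$

### Proof of Theorem 2

We first reduce the dimension. The origin, the points $U_va$ with $a\in\bigcup_iA_i$, and the centres $U_vz_L$ form a set of size $O(N^L)$ that does not depend on the input.

Let $\zeta>0$ be a small constant. The Johnson-Lindenstrauss lemma [13] maps this set into dimension $d=O(\log N)$ while preserving all distances within a factor $1\pm\zeta$. Round the coordinates to $O(\log d)$ bits, moving each point by at most $\zeta$.

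By Lemma 1 and the formula for the variance in terms of pairwise distances, the two cases of Lemma 6 become
$$r_*\ge(1-\zeta)\gamma'-\zeta\qquad\text{and}\qquad r_*\le1+2\zeta.$$
For small $\zeta$, any output in $[r_*,\gamma r_*]$ distinguishes them.

Now take a $p$-pass algorithm with $S$ bits of memory. Block $i$ does not depend on the pointer layers $i,i+m,\dots,i+(p-1)m$. Thus player $i+tm$ can construct it.

That player runs the algorithm on block $i$ of pass $t+1$ and announces the memory state. The players speak in exactly the order in which the blocks are read. Player $L+1$ obtains the output from the final state and announces the bit.

The protocol uses $LS+1$ bits, so Lemma 5 gives $S=\Omega(N)$. For a given large $n$, choose $N=\lfloor(n/\sum_i|A_i|)^{1/p}\rfloor$ and pad the stream with copies of the origin. ∎

## 6. Values of the threshold

### One pass

For $p=1$, the lenses are balls with radii $s_j=\|z_j\|$, and $\|z_i-z_j\|^2=|s_i^2-s_j^2|$.

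Theorem 2.2 of [6] states that any finite family of balls satisfying this relation, even with "$\le$", fits in a ball of radius $(2/\sqrt e)\max_js_j$. The examples showing that this constant is sharp satisfy equality and have orthogonal steps. They become chains when the origin is placed at distance $s_1$ from the first centre, in a new orthogonal direction. Hence $\alpha_1=2/\sqrt e$.

### Upper estimates

The next lemma reduces an upper estimate to an inequality for a function of one variable.

**Lemma 7.** Let $H:[0,p+1)\to[0,1]$ be nonincreasing, with $H=1$ on $[0,1)$ and $H=0$ on $[p,p+1)$. Suppose that $0<\ell<1$ and
$$\int_T^{T+1}H^2-\ell\Big(\int_T^{T+1}H\Big)^2\le1-\ell\qquad\text{for all }0\le T\le p.\tag{3}$$
Then $\alpha_p^2\le1/\ell$.

Proof:

By Lemma 1, it suffices to bound the variance of a finitely supported random point in the union of the lenses of a chain. Write this point as $a_\tau\in\Lambda_{i(\tau)}$. Here $\tau$ is uniform on $[0,1)$, and $i(\tau)$ is a nondecreasing, right-continuous step function.

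Put $z(t+\tau)=z_{i(\tau)+tm}$. The index is nondecreasing in $t+\tau$. So there are times $T_j\in[0,p]$ with $z(T)=\sum_{j:T_j\le T}e_j$ for $0\le T<p$. Define
$$y_\tau=\sum_{t=0}^{p-1}\big(H(t+\tau)-H(t+1+\tau)\big)\,z(t+\tau).$$
The coefficients are nonnegative and sum to one. Averaging the $p$ inequalities that define the lens gives
$$\|a_\tau\|^2\le2\langle a_\tau,y_\tau\rangle.\tag{4}$$

The coefficient of $e_j$ in $y_\tau$ telescopes to $H(T_j^\tau)$, where $T_j^\tau$ is the point of $[T_j,T_j+1)$ congruent to $\tau$ modulo 1. This point is uniform on that interval.

Let $\bar a$ and $\bar y$ be the means, and write $A=\operatorname{Var}(a_\tau)$ and $Y=\operatorname{Var}(y_\tau)$. By (4) and the Cauchy-Schwarz inequality,
$$\begin{aligned}
A&\le A+\tfrac1\ell\,\mathbb E\big[2\langle a_\tau,y_\tau\rangle-\|a_\tau\|^2\big]\\
&\le\tfrac1\ell\big(2\langle\bar a,\bar y\rangle-\|\bar a\|^2\big)+\tfrac1\ell\big(2\sqrt{AY}-(1-\ell)A\big)\\
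&\le\tfrac1\ell\Big(\|\bar y\|^2+\frac Y{1-\ell}\Big).
\end{aligned}$$
Since the steps are orthogonal, the last bracket equals
$$\sum_j\frac{\|e_j\|^2}{1-\ell}\left[\int_{T_j}^{T_j+1}H^2-\ell\Big(\int_{T_j}^{T_j+1}H\Big)^2\right].$$
By (3), this is at most $\sum_j\|e_j\|^2\le1$. ∎

**Lemma 8.** For $p\ge2$, $\alpha_p^2\le1+1/(4(p-1)^2)$. Also $\alpha_p^2\le1+\pi^2/(48p^2)+O(p^{-3})$.

Proof:

Put $\theta=\pi/(2(p-1))$. Let $\phi(T)$ be $\theta(T-1)$ truncated to $[0,\pi/2]$. Take $H=\cos\phi$ and $Q=\sin^2\phi=1-H^2$. Then $H'^2\le\theta^2Q$ almost everywhere.

Fix a window $[T,T+1]$ and identify it with $[0,1]$. Write $\operatorname{Var}H=\int H^2-(\int H)^2$. With $\ell=1/(1+\beta)$, condition (3) is equivalent to
$$\operatorname{Var}H\le\beta\int Q.\tag{5}$$
The Poincaré inequality $\operatorname{Var}H\le\pi^{-2}\int H'^2$ gives (5) with $\beta=\theta^2/\pi^2$. This proves the first claim.

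For the second claim, Cauchy-Schwarz gives
$$\operatorname{Var}H=\iint_{u<v}(H(v)-H(u))^2\le\iint_{u<v}(v-u)\int_u^vH'^2=\int_0^1\frac{s(1-s)}2H'(s)^2\,ds.$$
Put $k(s)=s(1-s)/2-1/12$. We obtain
$$\operatorname{Var}H\le\theta^2\Big(\frac1{12}\int Q+\int kQ\Big).$$
The function $k$ is orthogonal to all affine functions. It is positive between its two zeros and negative outside them.

Suppose $\phi\le\pi/4$ throughout the window. Then $Q$ is convex there. Subtracting the affine function that agrees with $Q$ at the zeros of $k$ shows that $\int kQ\le0$.

Otherwise $Q\ge1/2-\theta$ on the window, because $Q$ is $\theta$-Lipschitz. For large $p$ this gives $\int kQ=O(\theta)=O(\theta)\int Q$.

Thus (5) holds on every window with $\beta=\theta^2/12+O(\theta^3)$. ∎

### The matching lower estimate

**Lemma 9.** $\alpha_p^2\ge1+(\pi^2/48-o(1))/p^2$.

Proof:

Fix $\psi_0\in(0,\pi/2)$, put $\omega=\pi/2-\psi_0$, and fix $0<\kappa<\omega/12$. Implied constants may depend on these numbers. For $0\le T\le p$, define
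$$\psi(T)=\psi_0+\frac{\omega T}p,\qquad f(T)=\frac{\kappa}{p^2\sin\psi(T)},\qquad g(T)=\frac{\kappa\omega}{p^3\sin^2\psi(T)}.$$
Then $f'=-g\cos\psi$ and $f^2/g=\kappa/(p\omega)$. Direct integration gives
$$M:=\int_0^pg=\frac{\kappa\cot\psi_0}{p^2},\qquad\int_0^p\frac{f'^2}g=\frac{\kappa(\cot\psi_0-\omega)}{p^2}.$$

For large $p$, let $\mu$ be the probability measure with density $g$ and an atom of mass $1-M$ at $0$. The indicator functions $z(T)=\mathbf 1_{[0,T]}$ form a continuous chain in $L^2(\mu)$.

Let $\Phi$ be the 1-periodic function equal to $6s(1-s)$ on $[0,1]$. It vanishes at the integers, and $\int_0^1\Phi=1$, $\int_0^1\Phi'^2=12$. For $\tau\in[0,1)$, put
$$P_\tau(T)=1-f(T)\Phi(T-\tau).$$
Define $a_\tau\in L^2(\mu)$ by
$$a_\tau(0)=\frac{P_\tau(0)}{1-M},\qquad a_\tau(T)=\frac{P_\tau'(T)}{g(T)}\quad(T>0).$$
Then $\langle a_\tau,z(T)\rangle=P_\tau(T)$, which equals 1 at every time $T=t+\tau$.

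The atom contributes $1+O(p^{-2})$ to $\|a_\tau\|^2$. For the remaining part,
$$\int_0^p\frac{f^2\,\Phi'(T-\tau)^2}g\,dT=\frac{12\kappa}\omega,\qquad\int_0^p\frac{f'^2\,\Phi(T-\tau)^2}g\,dT=O(p^{-2}).$$
Consequently, uniformly in $\tau$,
$$\|a_\tau\|^2=1+12\kappa/\omega+O(1/p),$$
which is less than 2 for large $p$.

Choose $\tau$ uniformly. Append to $a_\tau$ one extra coordinate $\pm\sqrt{2-\|a_\tau\|^2}$, with an independent random sign. The resulting point $a$ has squared norm 2. It therefore lies in $B(z(t+\tau))$ for every $t=0,\dots,p-1$.

Since $\mathbb EP_\tau=1-f$,
$$\begin{aligned}
\|\mathbb Ea\|^2&=\frac{(1-f(0))^2}{1-M}+\int_0^p\frac{f'^2}g\\
&=1-\frac\kappa{p^2}\Big(\frac{2(1-\cos\psi_0)}{\sin\psi_0}+\omega\Big)+O(p^{-4}).
\end{aligned}$$
Lemma 2 now gives
$$\alpha_p^2\ge2-\|\mathbb Ea\|^2\ge1+\kappa\omega/p^2-O(p^{-4}).$$
The product $\kappa\omega$ can be chosen arbitrarily close to $(\pi/2)^2/12=\pi^2/48$. ∎

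Taking square roots in Lemmas 8 and 9 proves the asymptotic formula in Theorem 3.

### Two and three passes

For the upper bounds, use Lemma 7 with the following choices. Here $0\le u<1$.

- For $p=2$: $\ell=0.918$ and $H(1+u)=0.88-0.53u$.
- For $p=3$: $\ell=0.964$, $H(1+u)=0.95-0.22u$ and $H(2+u)=0.61-0.37u$.

On each unit range of $T$, the right side of (3) minus its left side is a quartic polynomial. The table lists 1000 times this polynomial, with coefficients rounded down, for $0\le w\le1$.

| $p$ | $T$ | Lower bound | Minimum near |
|---|---|---|---|
| 2 | $w$ | $w\,(5.28-6.93w-35.25w^2+64.46w^3)$ | $w=0.445$ |
| 2 | $2-w$ | $82-122.5w-73.05w^2+76.65w^3+64.46w^4$ | $w=0.740$ |
| 3 | $w$ | $w\,(1.1-0.67w-5.53w^2+11.66w^3)$ | $w=0.368$ |
| 3 | $1+w$ | $6.56-20.24w+6.67w^2+19.66w^3+5.42w^4$ | $w=0.455$ |
| 3 | $3-w$ | $36-57.6w-33.28w^2+39.96w^3+32.99w^4$ | $w=0.700$ |

Remove the factor $w$ in the first and third rows. By Descartes' rule, each polynomial then has exactly one positive critical point. It is the minimum located in the last column, and the value there exceeds $0.6$. Hence (3) holds, and
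$$\alpha_2\le0.918^{-1/2}<1.044,\qquad\alpha_3\le0.964^{-1/2}<1.019.$$

For the lower bounds, take $m=2$. Let $z_j$ consist of the first $j$ coordinates of the vector $c$ below, followed by zeros.

| | $p=2$ | $p=3$ |
|---|---|---|
| $c$ | $(917,336,167,132)$ | $(951,255,119,83,69,63)$ |
| $a$ | $(917,-333,670,-530)$ | $(951,-254,546,-383,464,-424)$ |
| $b$ | $(917,946,-473,598)$ | $(951,745,-346,495,-407,445)$ |
| $\lVert a\rVert^2$ | 1681578 | 1808794 |
| $\min_{j\text{ odd}}2\langle a,z_j\rangle$ | 1681778 | 1808802 |
| $\lVert b\rVert^2$ | 2317138 | 2187841 |
| $\min_{j\text{ even}}2\langle b,z_j\rangle$ | 2317380 | 2188478 |
| $\lVert a-b\rVert^2$ | 4214674 | 4078351 |
| $\lVert c\rVert^2$ | 999098 | 999206 |

After division by $\|c\|$, we have $a\in\Lambda_1$ and $b\in\Lambda_2$. Thus $\alpha_p\ge\|a-b\|/(2\|c\|)$. This gives $\alpha_2>1.026$ and $\alpha_3>1.010$, and completes the proof of Theorem 3. ∎

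## 7. Conclusion

For every fixed number of passes, the approximation threshold for high-dimensional MEB with small memory is $\alpha_p$. Any ratio above it is attainable with $O(d)$ words, and any ratio below it requires $\Omega(n^{1/p})$ bits.

Two questions remain. Our memory bound is exponential in $1/\epsilon$, and we do not know whether $\alpha_p+\epsilon$ can be reached with $\operatorname{poly}(1/\epsilon)\,d$ words for $p\ge2$, as it can for $p=1$ [6]. We also have no closed form for $\alpha_p$ when $p\ge2$, although Lemma 2 computes it to any precision.

## Reference

1. Tian Bo. Bouncing Bubble - A fast algorithm for Minimal Enclosing Ball problem. Manuscript.
2. J. Ritter. An efficient bounding sphere. Graphics Gems, 1990.
3. H. Zarrabi-Zadeh and T. M. Chan. A simple streaming algorithm for minimum enclosing balls. CCCG, 2006.
4. P. K. Agarwal and R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. Algorithmica, 2015.
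5. T. M. Chan and V. Pathak. Streaming and dynamic algorithms for minimum enclosing balls in high dimensions. Computational Geometry, 2014.
6. J. Giliberti, M. Hajiaghayi and M. Monemizadeh. Minimum enclosing balls in high dimensions: optimal approximation across models. arXiv:2612.12054, 2026.
7. M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. SODA, 2003.
8. A. Saha, S. V. N. Vishwanathan and X. Zhang. New approximation algorithms for minimum enclosing convex shapes. SODA, 2011.
9. Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. arXiv:2311.10886, 2023.
10. N. E. Çekirge, W. Gay and D. P. Woodruff. Multipass linear sketches for geometric LP-type problems. APPROX/RANDOM, 2025.
11. E. Viola and A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. Combinatorica, 2009.
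12. M. Bădoiu, S. Har-Peled and P. Indyk. Approximate clustering via core-sets. STOC, 2002.
13. W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemporary Mathematics 26, 1984.
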